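# The Minimax Delay of Robust Sequential Change-Point Detection over Arbitrary Convex Gaussian Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case minimax delay for detecting a change between two $d$-dimensional Gaussian distributions whose means and covariance matrices lie in compact convex sets. Suppose that every post-change distribution has Kullback–Leibler divergence at least $\delta\le1$ from every pre-change distribution, and that the average run length must be at least $\gamma\ge Cd/\delta^2$. The largest possible minimax delay is then of exact order
$$\frac{\log\gamma+(d\delta)^{1/3}}{\delta}.$$
The exponent becomes $1/2$ if the median run length is constrained instead. The constants are absolute, the sets may be arbitrarily ill-conditioned, and the coefficient of $\log\gamma/\delta$ can be brought arbitrarily close to one. The main step is an equilibrium argument. It shows that a good quadratic detector can always be learned from far fewer than $d$ observations.

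## I. Introduction

When the distributions before and after a change are known, CUSUM minimizes the worst-case detection delay. Its delay is asymptotically $\log\gamma/I$, where $\gamma$ is the average run length (ARL) and $I$ is the Kullback–Leibler (KL) divergence [2], [3]. When the two distributions are only known to lie in given sets, one hopes that the problem is no harder than its hardest pair. This is exactly true under joint stochastic boundedness [4], and asymptotically true under weaker conditions [5], [6].

Cao and Xie [1] proposed to rely on convexity of the parameter sets instead, following the testing theory of [7]. For Gaussian means with known covariance, they bound the delay in terms of the closest pair. For uncertain covariance matrices they use the quadratic detectors of [8]. Their bound then involves the value of a saddle-point problem, which is not compared with the closest pair or with the minimax delay.

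A small example shows the difficulty. Let the covariance change from $sI_2$ to $s\,\mathrm{diag}(1+\alpha,1-\alpha)$, where $s$ ranges over a long interval. The log-likelihood ratio designed for scale $s_0$ has pre-change mean
$$-\tfrac12\log(1-\alpha^2)-\frac{s}{s_0}\,\frac{\alpha^2}{1-\alpha^2}.$$
This has the wrong sign when $s\ll s_0$, and the fluctuations are too large when $s\gg s_0$. Here a few observations reveal $s$. In general, however, learning a covariance matrix within a constant factor takes order $d$ observations. The question is how much of this cost is unavoidable.

In this paper we answer that question for the class of all compact convex sets. With $m\ge C\sqrt d$ pre-change observations, one can learn a detector that keeps a fraction of order $\min(1,m/d)$ of the information $\delta$ (Theorem 1). This gives the delay stated in the abstract (Theorems 2 and 3), and a construction shows that no procedure does better (Theorem 4). We also obtain the worst-case sample size for testing two convex Gaussian hypotheses at any small error level (Corollary 1).

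The closest general results on composite change detection [9]–[11] fix the distributions and let $\gamma\to\infty$, so the dimension term does not appear in them. For the nonconvex alternative $\|\Sigma-I\|_F^2\ge\delta$, testing $\Sigma=I$ takes order $d/\delta$ observations [12]. Our proofs borrow four tools: balancing weights in the style of Tyler and Forster [13], [14], Fan's minimax inequality [15], concentration of sample covariances [16], and Wyner's soft covering argument [17].

## II. Formulation

### A. General setup

Write $\theta=(\mu,\Sigma)$ for the parameter of $\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$, with $\Sigma\succ0$. Let $\mathcal G_0$ and $\mathcal G_1$ be nonempty compact convex sets of parameters. The products of convex sets of means and covariances in [1] are a special case. We assume that, for a known $\delta\in(0,1]$,
$$\mathrm{KL}(\theta_1\|\theta_0)\ge\delta\qquad\text{for all }\theta_0\in\mathcal G_0,\ \theta_1\in\mathcal G_1.\tag{1}$$

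The observations $\xi_1,\xi_2,\dots$ are independent. Their parameter is an unknown $\theta_0\in\mathcal G_0$ before time $\kappa$, and an unknown $\theta_1\in\mathcal G_1$ from then on. A procedure is a possibly randomized stopping time $T\ge1$. The $\sigma$-field $\mathcal F_t$ records the observations and random choices up to time $t$. The worst-case expected detection delay (EDD) is
$$\mathrm{WDD}(T)=\sup_{\theta_0,\theta_1}\ \sup_{\kappa\ge1}\ \operatorname{ess\,sup}\ \mathbb E_\kappa^{\theta_0,\theta_1}\big[(T-\kappa+1)^+\mid\mathcal F_{\kappa-1}\big].$$
The robust problem posed in [1], [4] has value
$$V(\gamma)=\inf\{\mathrm{WDD}(T):\ \mathbb E_\infty^{\theta}[T]\ge\gamma\ \text{ for all }\theta\in\mathcal G_0\}.$$
We define $V_{\rm med}(\gamma)$ in the same way, with the constraint $\mathbb P_\infty^\theta(T>\gamma)\ge1/2$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

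### B. Local norms and detectors

For a vector $u$, a symmetric matrix $U$ and $S\succ0$, put
$$\|(u,U)\|_S^2=u^TS^{-1}u+\|S^{-1/2}US^{-1/2}\|_F^2,\qquad \|U\|_S=\|(0,U)\|_S .$$
If $\lambda_i$ are the eigenvalues of $\Sigma^{-1}\Sigma'$, then
$$2\,\mathrm{KL}(\theta'\|\theta)=(\mu'-\mu)^T\Sigma^{-1}(\mu'-\mu)+\sum_i(\lambda_i-1-\log\lambda_i).$$
Elementary bounds on $\lambda-1-\log\lambda$ give
$$\text{all }\lambda_i\in[\tfrac12,\tfrac32]\ \Longrightarrow\ \mathrm{KL}(\theta'\|\theta)\le\tfrac12\|\theta'-\theta\|_\Sigma^2,\tag{2}$$
$$\mathrm{KL}(\theta'\|\theta)\le1\ \Longrightarrow\ \text{all }\lambda_i\in[\tfrac1{20},5]\ \text{ and }\ \|\theta'-\theta\|^2_\Sigma\le20\,\mathrm{KL}(\theta'\|\theta).\tag{3}$$
By (1) and (2),
$$\|\theta_1-\theta_0\|_{\Sigma_0}^2\ge\delta/4\qquad\text{for all }\theta_0\in\mathcal G_0,\ \theta_1\in\mathcal G_1.\tag{4}$$

A *detector* is an affine function $F(\theta)=f+h^T\mu+\operatorname{tr}(H\Sigma)$ with $H$ symmetric. From two observations it has the unbiased quadratic estimate
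$$\phi_F(\xi,\xi')=f+\tfrac12h^T(\xi+\xi')+\tfrac12(\xi-\xi')^TH(\xi-\xi').$$
Its noise level is $\sigma_F(\Sigma)=\big(h^T\Sigma h+\operatorname{tr}(H\Sigma H\Sigma)\big)^{1/2}$. This is the norm of $(h,H)$ dual to $\|\cdot\|_\Sigma$.

## III. Main results

### A. Learning a detector

A pair of pre-change observations gives a *training vector* $(\xi-\xi')/\sqrt2\sim\mathcal N(0,\Sigma)$.

**Theorem 1 (Learning).** *Let $m\ge C\sqrt d$ and $\varepsilon^2=c\,\delta\min(1,m/d)$. There is a measurable rule that maps $m$ training vectors to a detector $F$ with the following properties.*

1. *For every input, $F\ge0$ on $\mathcal G_1$.*
2. *If $\theta=(\mu,\Sigma)\in\mathcal G_0$ and the inputs are i.i.d. $\mathcal N(0,\Sigma)$, then $F(\theta)<-\varepsilon\,\sigma_F(\Sigma)$ with probability at least $1-e^{-cm}$.*

**Remark 1.** When $m<d$, the data cannot in general determine $\Sigma$ within a constant factor. They do determine $\Sigma+R$, provided that $R$ is chosen independently of the data and $\operatorname{tr}\Sigma(\Sigma+R)^{-1}\le cm$. The task is to choose $R$ well. The proof builds it from about $d/m$ members of $\mathcal G_0$, drawn from the equilibrium of a game. In this game, the strategies are the possible obstructions to a good detector. No condition number or volume of the sets enters.

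### B. Robust procedure

The procedure has integer parameters $n,q\ge1$. Divide time into blocks of $4n$ observations. Each block supplies $n$ test pairs and, from its other $2n$ observations, $n$ training vectors.

- After each of the first $q-1$ blocks, stop with probability $1/2$.
- After each block $j>q$, stop if the sum of $\phi_F$ over the block's test pairs is nonnegative. Here $F$ is the latest detector computed before the block began.
- After blocks $q,2q,4q,\dots$, compute a new $F$ by Theorem 1 from all training vectors so far.

**Theorem 2 (ARL and EDD).** *Let $J\ge1$ be an integer and let*
$$n\ge C\left(\frac{\log(eJ)}{\delta}+\sqrt{\frac{d}{q\delta}}\right).\tag{5}$$
*Then $\mathrm{WDD}(T)\le248n$, and $\mathbb P^\theta_\infty(T>4nJ)\ge0.9\cdot2^{1-q}e^{-q/5}$ for all $\theta\in\mathcal G_0$. Consequently, for $\gamma\ge3$,*
$$V(\gamma)\le C\,\frac{\log\gamma+(d\delta)^{1/3}}{\delta},\qquad V_{\rm med}(\gamma)\le C\,\frac{\log\gamma+(d\delta)^{1/2}}{\delta}.$$

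**Remark 2.** The bound for the median uses $q=1$, with no coin tosses. The bound for the ARL uses $q=\lceil(d\delta)^{1/3}\rceil$. That procedure often stops early and compensates with very long runs. The ARL criterion permits this, and its weakness in this respect was discussed by Mei [18]. If early false alarms matter, $q=1$ is the appropriate choice.

Once enough data have accumulated, we can switch to a test tuned to an estimate of $\theta_0$. This recovers the classical leading constant.

**Theorem 3 (Leading constant).** *For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, such that for $\gamma\ge3$,*
$$V(\gamma)\le(1+\eta)\frac{\log\gamma}{\delta}+C_\eta\,\frac{\log(e/\delta)+(d\delta)^{1/3}}{\delta}.$$
*The same holds for $V_{\rm med}$ with exponent $1/2$.*

**Remark 3.** If the smallest divergence $I$ between the sets is at most one, we may take $\delta=I$. Then $V(\gamma)\le(1+o(1))\log\gamma/I$ uniformly over the sets, as soon as $\log\gamma\gg(dI)^{1/3}+\log(e/I)$. Lorden's lower bound for a single pair [2] shows that the coefficient one cannot be reduced.

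**Remark 4 (Computation).** For $m\ll d$, Theorem 1 uses a fixed point, and we do not claim that it can be computed efficiently. For $m\ge Cd$, one convex program suffices. Let $\hat\Sigma$ be the empirical second moment of the training vectors. In the norm $\|\cdot\|_{\hat\Sigma}$, find the closest pair between $\mathcal G_1$ and
$$\{\theta\in\mathcal G_0:\ \tfrac23\hat\Sigma\preceq\Sigma\preceq2\hat\Sigma\}.$$
By (4), the distance is at least $\sqrt\delta/3$. The supporting hyperplane of $\mathcal G_1$ at this pair therefore gives $F(\theta)\le-\sqrt\delta\,\sigma_F(\Sigma)/6$ on the displayed set.

With $q=\lceil(d\delta)^{1/2}\rceil$ and $n\ge Cq/\delta$, every training set is this large. Thus convex programming alone attains the ARL bounds above with exponent $1/2$ in place of $1/3$.

### C. Lower bound

**Theorem 4 (Lower bound).** *For every $d\ge1$ and $\delta\in(0,1]$, there are polytopes $\mathcal G_0,\mathcal G_1$ of zero-mean parameters, with smallest divergence in $[\delta,C\delta]$, such that*
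$$V(\gamma)\ge c\,\frac{\log\gamma+(d\delta)^{1/3}}{\delta}\qquad\text{for all }\gamma\ge Cd/\delta^2 .$$
*There are also such polytopes for which the same holds for $V_{\rm med}$ with exponent $1/2$.*

Thus, when the covariance is uncertain, the hardest pair can underestimate the minimax delay by an unbounded factor. The same arguments apply to fixed-sample testing.

**Corollary 1 (Testing).** *Let $L\ge3$. Any two convex sets satisfying (1), compact or not, can be tested with both error probabilities at most $e^{-L}$ from*
$$C\big(L/\delta+\sqrt{dL/\delta}\big)$$
*i.i.d. observations. For all $d$, $\delta$ and $L$, some pair of sets requires this many, up to an absolute constant.*

## IV. A worst-case example

We describe the sets behind Theorem 4. Let $p=\lfloor d/3\rfloor$, let $r\le p$ be even, and put
$$s=p/r,\qquad\alpha=C_0\sqrt{\delta/p},\qquad\beta=C_0\sqrt{\delta/r},$$
where $C_0$ is a large absolute constant. For a Haar-distributed $O\in SO(p)$, let
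$$W=O\,\mathrm{diag}(I_{r/2},-I_{r/2},0)\,O^T .$$
Then $P=W^2$ is a projection of rank $r$. Define
$$\Sigma_0(W)=\mathrm{diag}(I+sP,\ I+sP,\ I+sP),\qquad \Sigma_1(W)=\Sigma_0(W)+\mathrm{diag}(0,\ \alpha sP,\ \beta sW).$$
Any remaining coordinates are independent standard normals. For a suitable list $W_1,\dots,W_B$, we take the zero-mean sets
$$\mathcal G_\chi=\operatorname{conv}\{\Sigma_\chi(W_i):i\le B\},\qquad\chi=0,1.\tag{6}$$

The two perturbations have different roles. A convex combination of many vertices has high rank, so the small perturbation $\alpha$ separates it from $\mathcal G_0$. A combination of few vertices is separated by $\beta$. On the other hand, $n\ll r$ observations cannot see $\beta$, because the signs in $W$ average out. They carry information of order only $nr\delta/d$ about $\alpha$.

## V. Conclusions and future work

We have found, up to absolute constants, the largest delay that convex uncertainty about a Gaussian mean and covariance can cause. It depends on the sets only through their dimension and separation. Two questions remain open. The first is whether the rule in Theorem 1 can be computed in polynomial time when $m\ll d$. The second is the corresponding law for $\delta\gg1$.

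## Appendix

We use three published results. Here $\|\cdot\|$ is the spectral norm.

**(F1)** [15] Let $\mathcal X$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $g:\mathcal X^2\to\mathbb R$ be continuous in its first argument and affine in its second. If $g(x,x)\ge v$ for all $x$, then some $x$ satisfies $g(x,y)\ge v$ for all $y$.

**(F2)** [16] Let $\hat A$ be the empirical second moment of $m$ independent $\mathcal N(0,A)$ vectors, where $\|A\|\le1$. For $t\ge1$, put $z=(\operatorname{tr}A+t)/m$. Then $\|\hat A-A\|\le C(\sqrt z+z)$ with probability at least $1-e^{-t}$.

**(F3)** [19] Let $g$ be 1-Lipschitz on $SO(p)$ for the Frobenius norm. Under Haar measure, $\mathbb Ee^{u(g-\mathbb Eg)}\le e^{Cu^2/p}$ for all real $u$, and $\mathbb Ee^{cp(g-\mathbb Eg)^2}\le2$.

### A. Proof of Theorem 1

For $d\times d$ matrices $M_1,\dots,M_k\succ0$ and nonzero weights $w\ge0$, define
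$$S(w)=\sum_iw_iM_i,\qquad \ell_i(w)=w_i\operatorname{tr}\big(M_iS(w)^{-1}\big).$$
The *leverages* $\ell_i(w)$ sum to $d$ and are unchanged when $w$ is rescaled.

**Lemma 1 (Balancing).**

(i) *If $w_1=w'_1=1$ and $\ell_i(w')\ge\ell_i(w)$ for all $i\ge2$, then $w'\ge w$ coordinatewise.*

(ii) *Let $\tau\ge0$ satisfy $\tau_1>0$ and $\sum_i\tau_i=d$. There is a unique $w$ with $w_1=1$ and $\ell(w)=\tau$. It depends continuously on $M_1,\dots,M_k$.*

*Proof.* (i) If $w_i>0$, then $w_i'>0$. Suppose that $z=\max_{i:w_i>0}w_i/w'_i$ exceeds one, and let $i\ge2$ attain the maximum. Then $zS(w')-S(w)\succeq(z-1)M_1\succ0$. Hence
$$\ell_i(w)=zw_i'\operatorname{tr}\big(M_iS(w)^{-1}\big)>\ell_i(w'),$$
a contradiction.

(ii) Set $w_i=0$ where $\tau_i=0$, and discard these indices. The function
$$y\mapsto\log\det S(e^y)-\sum_i\tau_iy_i$$
is unchanged when a constant is added to all $y_i$. It is at least $\sum_i\tau_i(\max_jy_j-y_i)+\min_j\log\det M_j$. It therefore has a minimizer with $y_1=0$, and the first-order condition is $\ell(e^y)=\tau$.

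Uniqueness follows from (i). The same lower bound keeps the minimizer bounded when the matrices range over a compact set. Together with uniqueness, this gives continuity. ∎

Let $\hat\Sigma$ be the empirical second moment of the training vectors. With $C_1$ a large absolute constant, set
$$k=\lceil C_1d/m\rceil,\qquad b=d/k,\qquad\varepsilon^2=\frac{\delta}{32k},\qquad N=\frac{d(d+3)}2+1.$$
It suffices to prove the theorem with this $\varepsilon$.

**Step 1: obstructions.** An *obstruction* is a list $(p_a,\theta_a,D_a)_{a\le N}$, where $(p_a)$ is a probability vector, such that
$$\theta_a=(\mu_a,\Sigma_a)\in\mathcal G_0,\qquad\|D_a\|_{\Sigma_a}\le\varepsilon,\qquad\sum_ap_a(\theta_a+D_a)\in\mathcal G_1 .$$
We call the $\theta_a$ its atoms and $M=\sum_ap_a\Sigma_a$ its matrix. The obstructions form a compact set $\mathcal O$.

Suppose that a compact set $\mathcal C\subset\mathcal G_0$ does not contain all the atoms of any obstruction. By Carathéodory's theorem, the compact convex set
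$$\operatorname{conv}\{\theta+D:\ \theta\in\mathcal C,\ \|D\|_\Sigma\le\varepsilon\}$$
is disjoint from $\mathcal G_1$. Strict separation gives a detector with rational coefficients such that
$$F>0\ \text{ on }\mathcal G_1,\qquad F(\theta)+\varepsilon\sigma_F(\Sigma)<0\ \text{ for all }\theta\in\mathcal C.\tag{7}$$
We will construct a confidence set $\mathcal C$ of this kind. If $\mathcal O$ is empty, $\mathcal C=\mathcal G_0$ works, so assume that it is not.

**Step 2: a game.** Each of $k$ players chooses an obstruction. Player $j$ chooses $(p_{ja},\theta_{ja},D_{ja})_a$, with matrix $M_j$. By Lemma 1, there are weights $w$, unique up to scale, that give every $M_j$ leverage $b$. With $S=S(w)$, the payoff of player $j$ is
$$\rho_j=w_j\sum_ap_{ja}\,r_{ja},\qquad r_{ja}=\|S^{-1/2}\Sigma_{ja}S^{-1/2}\| .$$
These payoffs do not depend on the scale of $w$. They are continuous, and the game is symmetric. Bounding the spectral norm by the trace gives $\rho_j\le b\le d$.

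We claim that in every play,
$$\sum_j\rho_j\ge7k.\tag{8}$$
Normalize $\sum_jw_j=1$. Let $\bar\theta$ and $\bar D$ be the averages of $\theta_{ja}$ and $D_{ja}$ with weights $w_jp_{ja}$. By convexity, $\bar\theta\in\mathcal G_0$ and $\bar\theta+\bar D\in\mathcal G_1$. The covariance of $\bar\theta$ is $S$.

Take a detector $F$ with $f=0$, and put $A=hh^T+HSH$. Since $\Sigma_{ja}\preceq r_{ja}S$, we have $\sigma_F(\Sigma_{ja})^2\le(1+r_{ja})\operatorname{tr}(A\Sigma_{ja})$. By the Cauchy–Schwarz inequality,
$$F(\bar D)\le\varepsilon\sum_{j,a}w_jp_{ja}\,\sigma_F(\Sigma_{ja})\le\varepsilon\Big(1+\sum_j\rho_j\Big)^{1/2}\big(\operatorname{tr}AS\big)^{1/2}.$$
Now $\operatorname{tr}AS=\sigma_F(S)^2$, so duality and (4) give
$$\delta/4\le\|\bar D\|_S^2\le\varepsilon^2\Big(1+\sum_j\rho_j\Big).$$
Thus $1+\sum_j\rho_j\ge8k$, which proves (8).

For probability measures $\Pi,\Pi'$ on $\mathcal O$, let $g(\Pi,\Pi')$ be the mean of $\rho_1$ when player 1 draws from $\Pi'$ and the others draw independently from $\Pi$. By symmetry and (8), $g(\Pi,\Pi)\ge7$. Apply (F1) in the weak topology. We obtain a measure $\Pi$ such that
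$$\text{every obstruction has mean payoff at least 7 against }k-1\text{ independent draws from }\Pi.\tag{9}$$
This measure does not depend on the data. From now on, $\mathbf M=(M_2,\dots,M_k)$ denotes the matrices of these $k-1$ draws.

**Step 3: the confidence set.** Let
$$E=\Big\{e=(e_2,\dots,e_k)\in\{0,\dots,k\}^{k-1}:\ \sum_ie_i\le2k\Big\}.$$
Then $|E|\le\binom{3k-1}{k-1}\le8^k$. Given $\Sigma$, $\mathbf M$ and $e\in E$, apply Lemma 1(ii) to $(\Sigma,M_2,\dots,M_k)$ with $\tau_i=b(1-e_i/k)$ for $i\ge2$. The remaining leverage $\tau_1$ lies in $[b,3b]$. With the resulting weights, put $R_e(\Sigma,\mathbf M)=\sum_{i\ge2}w_iM_i$. For $k=1$ this matrix is zero. By construction,
$$\operatorname{tr}\Sigma(\Sigma+R_e)^{-1}\le3b\le3m/C_1.\tag{10}$$

Say that $\Sigma$ *fits* against $\mathbf M$ if
$$\pm(\hat\Sigma-\Sigma)\preceq\tfrac12\big(\Sigma+R_e(\Sigma,\mathbf M)\big)\qquad\text{for all }e\in E.$$
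Define
$$\mathcal C(\hat\Sigma)=\Big\{\theta\in\mathcal G_0:\ \mathbb P_{\mathbf M}(\Sigma\text{ does not fit against }\mathbf M)\le\frac1{Nd}\Big\}.$$
Fitting is a closed condition in $(\Sigma,\hat\Sigma,\mathbf M)$. By Fatou's lemma, the set of pairs $(\theta,\hat\Sigma)$ with $\theta\in\mathcal C(\hat\Sigma)$ is closed.

Let $\theta$ be the true parameter. For fixed $\mathbf M$ and $e$, multiply the training vectors by $(\Sigma+R_e)^{-1/2}$ and apply (F2) with $t=cm$, using (10). A union bound over $E$ shows that $\Sigma$ fails to fit with probability at most $8^ke^{-cm}$. By Fubini's theorem and Markov's inequality,
$$\mathbb P\big(\theta\notin\mathcal C(\hat\Sigma)\big)\le Nd\,8^ke^{-cm}\le e^{-cm/2}.$$
The last step holds because $m\ge C\sqrt d$ makes both $k$ and $\log(Nd)$ small multiples of $m$.

**Step 4: the confidence set contains no obstruction.** Fix any $\hat\Sigma$. Suppose that an obstruction, with matrix $M$, has all its atoms in $\mathcal C(\hat\Sigma)$. Let player 1 choose it. With probability at least $1-1/d$ over $\mathbf M$, all its atoms fit. We show that $\rho_1\le5$ on this event.

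Scale the weights of the game so that $w_1=1$. Write $R=\sum_{i\ge2}w_iM_i$ and $S=M+R$. For each atom, put
$$t_a=1+\operatorname{tr}(\Sigma_aS^{-1})/b.$$
Since $M$ has leverage $b$, we have $\sum_ap_at_a=2$.

Fix $a$, and write $t=t_a$. Give the matrices $(\Sigma_a,M_2,\dots,M_k)$ the weights $w'=(1,tw_2,\dots,tw_k)$. Their weighted sum is $\Sigma_a+tR\preceq\Sigma_a+tS$. For $i\ge2$, therefore,
$$\ell_i(w')\ge tw_i\operatorname{tr}\big(M_i(\Sigma_a+tS)^{-1}\big)=:b-s_i,$$
where $0\le s_i\le b$. Since $R\preceq S$, the total loss of leverage satisfies
$$\sum_{i\ge2}s_i=\operatorname{tr}\Big(tR\big[(tS)^{-1}-(\Sigma_a+tS)^{-1}\big]\Big)\le\operatorname{tr}\big(\Sigma_a(\Sigma_a+tS)^{-1}\big)\le\frac{\operatorname{tr}(\Sigma_aS^{-1})}{t}\le b .$$
Hence $e_i=\lceil ks_i/b\rceil$ defines an element of $E$, and $\ell_i(w')\ge b(1-e_i/k)$ for $i\ge2$. Lemma 1(i) now gives $tR\succeq R_e(\Sigma_a,\mathbf M)$. Because $\Sigma_a$ fits,
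$$\pm(\hat\Sigma-\Sigma_a)\preceq\tfrac12(\Sigma_a+t_aR).$$

Averaging the upper inequality with weights $p_a$ gives $\hat\Sigma\preceq\frac32M+R\preceq\frac32S$. The lower inequality then gives
$$\Sigma_a\preceq2\hat\Sigma+t_aR\preceq(3+t_a)S .$$
Hence $\rho_1\le\sum_ap_a(3+t_a)=5$.

On the remaining event, of probability at most $1/d$, we have $\rho_1\le d$. The mean payoff is thus at most 6, contradicting (9).

So (7) has a solution for $\mathcal C=\mathcal C(\hat\Sigma)$, whatever the data. Choose the first solution in a fixed enumeration of the rational detectors. For each detector, the set of $\hat\Sigma$ for which (7) holds is open, so this rule is measurable. ∎

### B. Proof of Theorem 2

**Lemma 2.** *Let $Y$ be the sum of $\phi_F$ over $n$ independent pairs with parameter $\theta$.*

(i) *If $F(\theta)\ge0$, then $\mathbb P(Y\ge0)\ge1/60$.*

(ii) *If $F(\theta)<-\varepsilon\sigma_F(\Sigma)$ with $0<\varepsilon\le1$, then $\mathbb P(Y\ge0)\le e^{-n\varepsilon^2/8}$.*

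*Proof.* Write $\sigma=\sigma_F(\Sigma)$. The case $\sigma=0$ is trivial. The sum and the difference of a pair are independent. So $\phi_F-F(\theta)$ has the law of
$$(h^T\Sigma h/2)^{1/2}z_0+\sum_i\lambda_i(z_i^2-1),$$
where the $z_i$ are independent standard normals and the $\lambda_i$ are the eigenvalues of $\Sigma^{1/2}H\Sigma^{1/2}$.

(i) Put $Z=Y-\mathbb EY$. Its fourth cumulant is $48n\sum_i\lambda_i^4$, so $\mathbb EZ^4\le15(\mathbb EZ^2)^2$. By the Cauchy–Schwarz and Hölder inequalities,
$$\mathbb P(Z\ge0)\ge\frac{(\mathbb E|Z|)^2}{4\,\mathbb EZ^2}\ge\frac{(\mathbb EZ^2)^2}{4\,\mathbb EZ^4}\ge\frac1{60}.$$

(ii) For $0\le u\sigma\le1/4$, we have $\log\mathbb Ee^{u(\phi_F-F(\theta))}\le2u^2\sigma^2$. Apply Chernoff's bound with $u=\varepsilon/(4\sigma)$. ∎

*Delay.* Every detector is nonnegative on $\mathcal G_1$, whatever data produced it. So every complete post-change block other than block $q$ raises an alarm with conditional probability at least $1/60$. Allowing for block $q$ and one incomplete block gives $\mathrm{WDD}(T)\le62\cdot4n$.

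*False alarms.* The $i$th detector, $i\ge0$, is trained on $m_i=2^iqn$ vectors and used for $2^iq$ blocks. By (5), $m_0\ge C\sqrt d$. All these detectors satisfy Theorem 1(2) with probability at least $1-\sum_ie^{-cm_i}\ge0.9$.

Condition on training observations for which this holds. The tests in different blocks are then independent. By Lemma 2 and (5), a block using the $i$th detector raises an alarm with probability at most
$$\exp(-c\,2^iqn^2\delta/d)+\exp(-cn\delta)\le100^{-2^i}+\frac1{20J}.$$
Over the first $J$ blocks these probabilities sum to at most $q/10$, and each is less than $1/2$. Using $1-x\ge e^{-2x}$ and including the coin tosses, we obtain
$$\mathbb P^\theta_\infty(T>4nJ\mid\text{training observations})\ge2^{1-q}e^{-q/5}.\tag{11}$$

*Choice of parameters.* The number $0.9\cdot2^{1-q}e^{-q/5}$ is at least $e^{-q}$, and it exceeds $1/2$ when $q=1$. For the median, take $q=1$ and $J=\lceil\gamma\rceil$. For the ARL, take $q=\lceil(d\delta)^{1/3}\rceil$ and $J=\lceil\gamma e^q\rceil$, and note that $\sqrt{d/(q\delta)}\le q/\delta$. In each case, the least $n$ satisfying (5) gives the stated bound. ∎

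### C. Proof of Theorem 3

We may assume that $\eta<1/2$.

**Lemma 3.** *Let $\theta_0\in\mathcal G_0$ be given, and let $v\ge C_\eta/\delta$. There is a test on $v$ observations that rejects with probability at most $2e^{-(1-\eta)(v-1)\delta}$ at $\theta_0$, and with probability at least $1-\eta$ on $\mathcal G_1$.*

*Proof.* After an affine change of coordinates, $\theta_0=(0,I)$. The function $K(\theta)=\mathrm{KL}(\theta\|\theta_0)$ is strictly convex. Its gradient at its minimizer over $\mathcal G_1$ is a nonzero linear functional that separates $\mathcal G_1$ from the compact set $\{K\le\delta\}$. Let $\theta_*$ maximize this functional on $\{K\le\delta\}$, and let $F$ be the tangent of $K$ at $\theta_*$. Then $K(\theta_*)=\delta$ and $F\ge\delta$ on $\mathcal G_1$. Explicitly,
$$h=\mu_*,\qquad H=\tfrac12(I-\Sigma_*^{-1}),\qquad f=-\tfrac12|h|^2+\tfrac12\log\det(I-2H).$$
By (3), $\sigma_F(I)^2\le C\delta$. Fix a large absolute constant $A$. We reject if either of the following two tests does.

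The first test rejects if $F(\tilde\theta)\ge(1-\eta)\delta$, where $\tilde\theta$ consists of the sample mean and the unbiased sample covariance. At $\theta_0$, the normal and Wishart moment generating functions give $\mathbb Ee^{(v-1)F(\tilde\theta)}\le1$. So the rejection probability there is at most $e^{-(1-\eta)(v-1)\delta}$.

At $\theta\in\mathcal G_1$, the statistic has mean at least $\delta$ and variance at most $2\sigma_F(\Sigma)^2/(v-1)$. If $\sigma_F(\Sigma)^2\le A\delta$, Chebyshev's inequality gives power at least $1-\eta$.

The second test uses $g=\lfloor v/4\rfloor$ disjoint groups of four observations. Each group gives independent $x,x'\sim\mathcal N(0,\Sigma)$ and the statistic $U=(h^Tx)^2+(x^THx')^2$. Reject if $U\ge A\delta/2$ in at least $g/72$ groups.

We have $\mathbb EU=\sigma_F(\Sigma)^2$ and $\mathbb EU^2\le9(\mathbb EU)^2$. If $\sigma_F(\Sigma)^2>A\delta$, the Paley–Zygmund inequality gives $\mathbb P(U\ge A\delta/2)\ge1/36$. The power is then at least $1-e^{-cv}\ge1-\eta$. At $\theta_0$, Markov's inequality bounds the rejection probability by $2^g(C/A)^{g/72}\le e^{-v}$. ∎

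Choose $q$ as in the proof of Theorem 2, and put
$$\Gamma=\gamma e^q,\qquad v=1+\Big\lceil\frac{\log\Gamma+C_\eta}{(1-\eta)^2\delta}\Big\rceil,\qquad J=\lceil6400\,d^2v/\eta^2\rceil .$$
Run the procedure of Theorem 2 for $J$ blocks, with the least $n$ satisfying (5). If it has not stopped, compute the sample mean and covariance $\tilde\theta=(\tilde\mu,\tilde\Sigma)$ of $J$ training observations. Let $\hat\theta$ be the projection of $\tilde\theta$ onto $\mathcal G_0$ in the norm $\|\cdot\|_{\tilde\Sigma}$. From then on, apply the test of Lemma 3 for $\hat\theta$ to every window of $v$ consecutive new observations, and stop at the first rejection.

*Delay.* We always have $\hat\theta\in\mathcal G_0$. Considering disjoint windows gives
$$\mathrm{WDD}\le248n+v/(1-\eta).$$

*False alarms.* Under no change, $\mathbb E\|\tilde\theta-\theta\|_\Sigma^2\le5d^2/J$. So $\|\tilde\theta-\theta\|_\Sigma\le10d/\sqrt J$ with probability at least $0.95$. On this event, the norms at $\Sigma$ and $\tilde\Sigma$ agree within a factor of two. Since projection is nonexpansive,
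$$\|\hat\theta-\theta\|_\Sigma\le40d/\sqrt J\le\eta/(2\sqrt v).$$

Choose coordinates in which $\theta=(0,I)$ and $\hat\theta=(u,I+U)$. Let $\Lambda$ be the one-observation likelihood ratio of $\theta$ to $\hat\theta$, and put $z=1/\eta$. A Gaussian integral gives
$$\log\mathbb E_{\hat\theta}\Lambda^z=\frac{z(z-1)}2u^T(I+zU)^{-1}u+\frac12\log\frac{\det(I+U)^z}{\det(I+zU)}\le z^2\|\hat\theta-\theta\|_\Sigma^2\le\frac1{4v}.$$
By Hölder's inequality, each window rejects under $\theta$ with probability at most $4e^{-(1-\eta)^2(v-1)\delta}\le0.1/\Gamma$. Together with (11), this gives
$$\mathbb P^\theta_\infty(T>\Gamma)\ge0.85\cdot0.9\cdot2^{1-q}e^{-q/5}.$$
This is at least $e^{-q}$, and it exceeds $1/2$ when $q=1$. So the required constraint holds.

*Collecting terms.* We have
$$\log(eJ)\le C_\eta+3\log(1/\delta)+2\log(d\delta)+\log(v\delta).$$
Any fixed multiple of $\log(v\delta)$ is at most $\eta v\delta+C_\eta$, and $\log(d\delta)\le(d\delta)^\omega/\omega$ for $\omega\in\{1/3,1/2\}$. Substituting into (5) and the delay bound, and then decreasing $\eta$, proves the theorem. ∎

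### D. Proof of Theorem 4

We use the notation of Section IV. Draw $W$ once. Given $W$, draw $n_0$ independent observations from $\mathcal N(0,\Sigma_0(W))$, followed by $n_1$ from $\mathcal N(0,\Sigma_1(W))$. Denote their joint law by $\bar Q_{n_0,n_1}$ when $W$ has the rotation-invariant distribution, and by $Q_{n_0,n_1}$ when $W$ is uniform on the list.

**Lemma 4.** *For every even $r$ with $C\le r\le cd$, there is a list $W_1,\dots,W_B$ with the following properties.*

(a) *The sets (6) satisfy (1), and $\mathrm{KL}(\Sigma_1(W_i)\|\Sigma_0(W_i))\le C_0^2\delta$ for every $i$.*

(b) *If $n_0+n_1\le cr$, the total variation distance between $Q_{n_0,n_1}$ and $\bar Q_{n_0,n_1}$ is at most $e^{-r}$.*

(c) *If $n\le r$, then conditionally on $P$, the divergence of $\bar Q_{0,n}$ from $\bar Q_{n,0}$ is at most $C(nr\delta/d+n/r)$.*

*Proof.* We may assume that $\alpha\le\beta\le1/2$ and $t_0:=\lfloor p/(40r)\rfloor\ge10$. Draw $B=\lceil e^{c_1pr}\rceil$ independent copies of $W$, where $c_1$ is a small absolute constant.

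*Near-orthogonality.* Take $t\le t_0$ distinct members of the list, in any order, and relabel them $1,\dots,t$. Let $E_j$ be the projection onto the sum of the ranges of $P_1,\dots,P_j$, with $E_0=0$. Put $a_j=\operatorname{tr}(E_{j-1}P_j)$. We claim that, with probability greater than $1/2$, every such sequence satisfies
$$\sum_{j\le t}a_j\le rt/10.\tag{12}$$

Given the earlier members, $\sqrt{a_j}$ is a 1-Lipschitz function of the rotation defining $W_j$, and $\mathbb Ea_j\le r/40$. Hence
$$a_j\le r/20+2\big(\sqrt{a_j}-\mathbb E\sqrt{a_j}\big)^2,$$
where the expectations are conditional. By (F3), a fixed sequence violates (12) with probability at most $2^te^{-cprt}$. A union bound over the at most $B^t$ sequences, and then over $t$, proves the claim.

*Property (b).* Let $\varphi_W$ be the density of the stacked observations $x$ given $W$, and let $\bar\varphi=\mathbb E\varphi_W$. The covariance dominates the identity, and its determinant does not depend on $W$. Therefore $\varphi_W\le e^{|x|^2/2}\bar\varphi$.

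On the set $\{|x|^2\le\log B\}$, the average $B^{-1}\sum_i\varphi_{W_i}$ thus has mean $\bar\varphi$ and standard deviation at most $B^{-1/4}\bar\varphi$.

Each observation has a covariance of norm at most $3s$ and trace at most $9p$. Chernoff's bound with parameter $1/(12s)$ gives
$$\bar Q_{n_0,n_1}(|x|^2>\log B)\le\exp\Big(-\frac{c_1pr-18p(n_0+n_1)}{12s}\Big)\le e^{-c_1r^2/24}$$
when $n_0+n_1\le c_1r/36$. So the expected total variation distance is at most $2e^{-cr^2}$. By Markov's inequality and a union bound over at most $r^2$ pairs $(n_0,n_1)$, property (b) holds with probability greater than $1/2$.

Fix a list satisfying both (12) and (b).

*Property (a).* The bound for each $i$ follows from (2), since $r(\alpha^2+\beta^2)/2\le C_0^2\delta$.

To prove (1), take probability weights on the list, relabeled so that $\lambda_1\ge\lambda_2\ge\cdots$. Put $X=s\sum_i\lambda_iP_i$ and $Z=s\sum_i\lambda_iW_i$. We show that
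$$\|Z\|_{I+X}\ge\sqrt r/4\qquad\text{or}\qquad\|X\|_{I+X}\ge c\sqrt p,\tag{13}$$
where $c$ does not depend on $C_0$.

*Case 1: $\sum_{i\le t_0}\lambda_i\ge0.9$.* The projections $G_j=E_j-E_{j-1}$ are mutually orthogonal. So $Y=\sum_{j\le t_0}G_jW_jG_j$ has norm at most one. For $i\le t_0$, consider the contributions to $\operatorname{tr}(YW_i)$:

- The terms $j>i$ contribute zero.
- The terms $j<i$ contribute at least $-a_i$ in total, since their sum lies between $-E_{i-1}$ and $E_{i-1}$.
- The term $j=i$ contributes $\operatorname{tr}\big[((I-E_{i-1})W_i)^2\big]\ge r-2a_i$.

For $i>t_0$, we have $\operatorname{tr}(YW_i)\ge-r$. Summation by parts in (12) gives $\sum_{i\le t_0}\lambda_ia_i\le\frac r{10}\sum_{i\le t_0}\lambda_i$. Therefore
$$\operatorname{tr}(YZ)\ge sr\,(0.7\cdot0.9-0.1)\ge p/2 .$$
On the other hand, $\operatorname{tr}(YZ)\le\|I+X\|_F\|Z\|_{I+X}$ and $\|I+X\|_F\le2p/\sqrt r$. This gives the first alternative in (13).

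*Case 2: $\sum_{i>t_0}\lambda_i>0.1$.* Put $t=\lfloor t_0/10\rfloor$, so that $rt\ge p/800$. After normalization, the weights with $i>t_0$ are at most $1/t$. They are therefore a mixture of uniform distributions on $t$-element sets.

For any such set, relabeled $1,\dots,t$, pair the block row $[P_1\cdots P_t]$ with the contraction $[G_1\cdots G_t]$. Duality of the nuclear and spectral norms, together with (12), gives
$$\operatorname{tr}\Big[\Big(\sum_jP_j\Big)^{1/2}\Big]\ge\sum_j\operatorname{tr}(G_jP_j)=\sum_j(r-a_j)\ge0.9\,rt .$$
The function $X\mapsto\operatorname{tr}X^{1/2}$ is monotone and concave. Hence $\operatorname{tr}X^{1/2}\ge0.9\,rt\sqrt{s/(10t)}\ge cp$. Two applications of the Cauchy–Schwarz inequality to the eigenvalues of $X$ give
$$(\operatorname{tr}X^{1/2})^2\le\operatorname{tr}(I+X)\operatorname{tr}\big(X(I+X)^{-1}\big)\le2p\sqrt p\,\|X\|_{I+X}.$$
This gives the second alternative in (13).

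Now suppose that some pair from the two sets has divergence less than $\delta$. Ignoring the remaining coordinates, the pair has the form
$$\Sigma_0=\mathrm{diag}(S,S,S),\qquad\Sigma_1=\mathrm{diag}(I+X,\ I+X+\alpha X,\ I+X+\beta Z).$$
By (3), $S\preceq20(I+X)$, and each block of $\Sigma_1$ is within $\sqrt{20\delta}$ of $S$ in the norm $\|\cdot\|_S$. Subtracting blocks shows that both $\alpha\|X\|_{I+X}$ and $\beta\|Z\|_{I+X}$ are at most $180\sqrt\delta$. This contradicts (13) when $C_0$ is large.

*Property (c).* Given $P$, the three blocks are independent. The first contributes no divergence, and the second contributes at most $nr\alpha^2/4$.

For the third block, whiten on the range of $P$. We must compare $\mathcal N(0,I_r)^{\otimes n}$ with the mixture of $\mathcal N(0,I_r+\beta'W)^{\otimes n}$, where $0<\beta'\le\beta$. With $W'$ a conditionally independent copy of $W$, a Gaussian integral gives
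$$1+\chi^2=\mathbb E\det(I-\beta'^2WW')^{-n/2}\le e^{nr\beta^4/2}\;\mathbb E\,e^{n\beta'^2\operatorname{tr}(WW')/2}.$$
The inequality follows by expanding the logarithm, since $WW'$ is orthogonal on this range. As a function of the rotation in $SO(r)$ defining $W'$, the trace $\operatorname{tr}(WW')$ has mean zero and is $2\sqrt r$-Lipschitz. By (F3), the divergence is at most
$$\log(1+\chi^2)\le nr\beta^4/2+Cn^2\beta^4\le Cn/r.\qquad∎$$

We now prove Theorem 4. Let $T$ satisfy $\mathrm{WDD}(T)\le n/8$ for an integer $n$. By Markov's inequality, after almost every history without an alarm, the next $n$ observations produce an alarm with probability at least $7/8$ if they are post-change.

**The term $\log\gamma/\delta$.** Take a pair with divergence at most $C_0^2\delta$. By the data-processing inequality, the corresponding conditional probability of an alarm under no change is at least
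$$\pi=e^{-2(C_0^2n\delta+1)}.$$
Hence, for every integer $q\ge0$,
$$\mathbb E_\infty[T]\le n\sum_{j<q}\mathbb P_\infty(T>jn)+\frac n\pi\,\mathbb P_\infty(T>qn).\tag{14}$$

Take $q=0$ and $n=\lceil8\,\mathrm{WDD}(T)\rceil\le9\,\mathrm{WDD}(T)$. Either false-alarm constraint implies $\gamma/2\le n/\pi$. Also,
$$\log n\le n\delta+\log(1/\delta)\le n\delta+\tfrac12\log\gamma.$$
It follows that $\mathrm{WDD}(T)\ge c\log\gamma/\delta$. If $d\delta$ is bounded by an absolute constant, this proves the theorem, using two single points at divergence $\delta$.

**The dimension term.** Assume now that $d\delta$ is large. Let $\omega=1/3$ for the ARL and $\omega=1/2$ for the median. Put
$$n=\lfloor c_2(d\delta)^\omega/\delta\rfloor,\qquad q=\begin{cases}\lceil\log(1/\pi)\rceil&\text{for the ARL,}\\1&\text{for the median.}\end{cases}$$
Let $r$ be the least even integer exceeding $C_2qn$.

Choose $C_2$ large, then $c_2$ small, and then require $d\delta$ to be so large that $n\delta\ge1$. In both cases, $r\le nr\delta\le cd$, with $c$ as small as we wish. Lemma 4 therefore applies. By Pinsker's inequality, the conditional total variation distance in part (c) is at most $1/8$.

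Suppose that $\mathrm{WDD}(T)\le n/8$, and put $u_j=\bar Q_{jn,0}(T>jn)$. For $j<q$, the delay bound gives
$$Q_{jn,n}\big(T>(j+1)n\big)\le\tfrac18\,Q_{jn,0}(T>jn).$$
By Lemma 4(b),
$$\bar Q_{jn,n}\big(T>(j+1)n\big)\le u_j/8+2e^{-r}.$$

Given $P$, the first $jn$ observations are independent of $W$. Condition on $P$ and on the history up to time $jn$, and apply Lemma 4(c) to the next $n$ observations. This gives
$$u_{j+1}\le\bar Q_{jn,n}\big(T>(j+1)n\big)+u_j/8\le u_j/4+2e^{-r}.$$
Iterating, and using Lemma 4(b) once more, we obtain
$$\frac1B\sum_i\mathbb P_\infty^{\Sigma_0(W_i)}(T>jn)\le4^{-j}+4e^{-r}\le\tfrac32\,4^{-j}\qquad(0\le j\le q).$$

For the median, some vertex of $\mathcal G_0$ has $\mathbb P_\infty(T>n)\le3/8$. For the ARL, average (14) over the vertices and use $4^{-q}\le\pi$. Some vertex then has $\mathbb E_\infty[T]\le4n$. Since $4n<\gamma$, the constraint is violated in either case. Every feasible procedure therefore has $\mathrm{WDD}(T)>n/8$.

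The first part of the proof applies to the same sets by Lemma 4(a). Combining the two bounds proves the theorem. ∎

### E. Proof of Corollary 1

*Upper bound.* First let the sets be compact. Put $J=\lceil CL\rceil$, and let $n$ be a sufficiently large multiple of $1/\delta+\sqrt{d/(L\delta)}$, rounded up. Learn $F$ from $Jn$ training vectors, and evaluate the sum in Lemma 2 on $J$ fresh groups of $n$ pairs.

On $\mathcal G_1$, each sum is nonnegative with probability at least $1/60$. On $\mathcal G_0$, outside a training event of probability $e^{-cJn}$, each sum is nonnegative with probability at most $1/240$. Reject when at least $J/120$ sums are nonnegative. By Hoeffding's inequality, both errors are at most $e^{-L}$. The test uses $4Jn$ observations.

For general convex sets, apply this result to the convex hulls of increasing finite subsets with dense union. The resulting tests have a weak-* limit point in $L^\infty$, which is a randomized test. It satisfies the error bounds on the dense subsets. By continuity of the power function, it satisfies them everywhere.

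*Lower bound.* By the Bretagnolle–Huber inequality, the two errors of any test between laws at divergence $K$ sum to at least $e^{-K}/2$. Two single points therefore require $cL/\delta$ observations. This suffices when $d\delta\le CL$.

Otherwise, take $n=\lfloor c\sqrt{dL/\delta}\rfloor\ge L$, and let $r$ be a large even multiple of $n$. With the constants chosen in the same order as in Appendix D, Lemma 4(c) and convexity of the divergence give $\mathrm{KL}(\bar Q_{0,n}\|\bar Q_{n,0})\le L/4$. By Lemma 4(b), the two worst-case errors of any test on $n$ observations sum to at least
$$\tfrac12e^{-L/4}-2e^{-r}>2e^{-L}.\qquad∎$$
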